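\documentclass[a4paper,openany]{book}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}
\numberwithin{equation}{chapter}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fsl}{\mathfrak{sl}_2}
\newcommand{\spn}{\operatorname{span}}
\begin{document}
\title{Navier-Stokes Equation on the Rectangle\\ with Lions Boundary Conditions:\\ Which Sets of Modes Control It}
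\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\chapter{Introduction}
A. Agrachev and A. Sarychev showed in \cite{AS05,AS06} that the Navier-Stokes (NS) equation on the two dimensional torus can be steered by a force acting on a few Fourier modes. S. Rodrigues \cite{R05} carried this over to the rectangle, by forcing eight modes. Here we find all the finite sets of modes that control the equation on a rectangle. The smallest ones have two elements.

Let $R=(0,a)\times(0,b)$ and $\nabla^\bot=(-\partial_2,\partial_1)$. The system is
\begin{align}
u_t+(u\cdot\nabla)u+\nabla p&=\nu\Delta u+F(x)+v(t,x),\qquad \nabla\cdot u=0&&\text{in }R,\label{ns}\\
u\cdot\mathbf n&=0,\qquad \nabla^\bot\cdot u=0&&\text{on }\partial R,\label{bc}
\end{align}
with viscosity $\nu>0$, a fixed force $F$ and a control $v$. Conditions \eqref{bc} are the Lions boundary conditions. The state spaces are
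$$
H=\{u\in L^2(R)^2\mid \nabla\cdot u=0,\ u\cdot\mathbf n=0\text{ on }\partial R\},\qquad V=H\cap H^1(R)^2 .
$$
For $k\in\N^2$, where $\N=\{1,2,\dots\}$, put
$$
\varphi_k=\frac2{\sqrt{ab}}\sin\frac{k_1\pi x_1}a\sin\frac{k_2\pi x_2}b,\qquad
\lambda_k=\pi^2\Bigl(\frac{k_1^2}{a^2}+\frac{k_2^2}{b^2}\Bigr),\qquad
W_k=\lambda_k^{-1/2}\nabla^\bot\varphi_k .
$$
By a \emph{mode} we always mean one of the Stokes eigenfunctions $W_k$. Given a finite nonempty set $\cK\subset\N^2$, the control takes its values in $E_\cK:=\spn\{W_k\mid k\in\cK\}$.

In \cite{R05} the set is $\{1,2,3\}^2\setminus\{(3,3)\}$. It is proved there that, in any time, the system is approximately controllable in $H$ and that any finite set of Fourier coefficients (the \emph{observed component}) can be prescribed exactly. Eight is also the number reported in \cite{AS08,PR}, and we know of no smaller published set for the rectangle. On the torus the situation is understood: the forced frequencies must generate $\Z^2$ and must not all have the same length \cite{HM,GHM}. There the interaction of two complex exponentials is a single exponential. On the rectangle two modes produce a combination of four, and the proof in \cite{R05} separates these combinations until every mode has been extracted. No such proof can start from fewer than four modes (Remark \ref{corners}).

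Recent work treats other kinds of forces. On the torus, finitely many localized profiles give approximate controllability \cite{loc}, and two profiles do so under a condition on their support \cite{LTW}. The latter proof uses translations of the torus and a profile in which every Fourier mode is present. In \cite{HLZZ} the control is a scalar function of both space and time. These results do not cover the forcing of finitely many modes of a rectangle.

Our criterion consists of two conditions.
\begin{itemize}
\item[(C1)] $\gcd\{k_1\mid k\in\cK\}=\gcd\{k_2\mid k\in\cK\}=1$, and $k_1+k_2$ is odd for some $k\in\cK$.
\item[(C2)] The eigenvalues $\lambda_k$, $k\in\cK$, are not all equal.
\end{itemize}

Chapter \ref{Ch:eq} collects the facts we need about the equation and shows that both conditions are necessary: \emph{if one of them fails and $F=0$, some mode is never excited in a fluid starting from rest} (Theorem \ref{nec}).

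Chapter \ref{Ch:dir} contains the main argument. We consider the space generated from the forced modes by the Euler operators linearized at these modes. We do not compute this space. Its orthogonal projection commutes with the transport operators up to compact errors, and this forces the space to contain, approximately, either almost all high modes or almost none. A count of leading terms excludes the second case. Averaged interactions of high modes then produce every low mode.

In Chapter \ref{Ch:con} we deduce sufficiency: \emph{under {\rm(C1)} and {\rm(C2)}, for every $F\in H$ and in any time, the system can be steered from any state in $H$ arbitrarily close in $H^1$-norm to any state in $V$, with finitely many linear observations matched exactly} (Theorem \ref{main}). In particular the two modes $(1,1)$ and $(1,2)$ control the equation on every rectangle, and two is optimal.

Chapter \ref{Ch:one} goes down to one scalar input, $v=h(t)(W_{(1,1)}+cW_n)$, with $n_1+n_2$ odd and $c\neq0$ small. \emph{This input gives exact controllability, in any time, of every finite observed component that omits at least one of the two modes $(1,1)$ and $n$} (Theorem \ref{one}). We do not prove approximate controllability with one input. Nor do we consider the Galerkin approximations, which are also studied in \cite{R05}.

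\chapter{The Equation and Its Modes.}\label{Ch:eq}

\section{The Spaces. The Operators $A$ and $B$.}
We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $H$ and of $L^2(R)$. The $W_k$ form an orthonormal basis of $H$ and are uniformly bounded on $R$. With $u_k=(u,W_k)$, the norms of $V$ and $V'$ are given by
$$
\|u\|^2=|\nabla u|^2=\sum\lambda_ku_k^2,\qquad \|u\|_{V'}^2=\sum\lambda_k^{-1}u_k^2 .
$$
Let $\cT$ be the space of finite combinations of modes. For finite $\cO\subset\N^2$, let $P_\cO$ be the orthogonal projection of $H$ onto $E_\cO$. Define $AW_k=\lambda_kW_k$ and
$$
\langle B(u,v),w\rangle=-\int_R\bigl((u\cdot\nabla)w\bigr)\cdot v\,dx,\qquad u,v,w\in V,
$$
and put $B(u)=B(u,u)$, $\cB(u,v)=B(u,v)+B(v,u)$. On finite families $(u^i)$ of vector fields we use the norm $\mathsf N(u^i):=\|(\sum_iu^i\cdot u^i)^{1/2}\|_{L^4(R)}$. The Cauchy-Schwarz inequality gives
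\begin{equation}\label{sq}
\Bigl\|\sum_iB(u^i,v^i)\Bigr\|_{V'}\le\mathsf N(u^i)\,\mathsf N(v^i).
\end{equation}
System \eqref{ns}--\eqref{bc}, with $F\in H$, is the equation
\begin{equation}\label{eq}
u'+\nu Au+B(u)=F+v,\qquad u(0)=u_0 .
\end{equation}

\section{Continuity.}
We use the following classical facts; see \cite[Ch.~2]{R05} and \cite{Te}. For $u_0\in H$ and $v\in L^2(0,T;V')$, equation \eqref{eq} has a unique solution $u=u(\cdot\,;v)$ in $\mathcal X:=C([0,T];H)\cap L^2(0,T;V)$. It satisfies $u'\in L^2(0,T;V')$ and depends continuously on $(u_0,v)$. The solution map is also continuous from $V\times L^2(0,T;H)$ to $C([0,T];V)$. Since $\|w\|_{L^4}^2\le C|w|\,\|w\|$, the space $\mathcal X$ embeds in $L^4((0,T)\times R)^2$.

\begin{Lemma}\label{stab}
Let $u=u(\cdot\,;v)$ and $\tilde u=u(\cdot\,;\tilde v)$ have the same initial value. Then $\|u-\tilde u\|_{\mathcal X}\le C\|v-\tilde v\|_{L^2(0,T;V')}$, where $C$ depends only on $R$, $\nu$ and a bound for $\|\tilde u\|_{\mathcal X}$.
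\end{Lemma}
\begin{proof}
For $w=u-\tilde u$ we have $\langle B(u)-B(\tilde u),w\rangle=\langle B(w,\tilde u),w\rangle$, which is at most $C|w|^{1/2}\|w\|^{3/2}\|\tilde u\|_{L^4}$ in absolute value. Hence
$$
\tfrac d{dt}|w|^2+\nu\|w\|^2\le C\|\tilde u\|_{L^4}^4|w|^2+C\|v-\tilde v\|_{V'}^2,
$$
and Gronwall's inequality applies.
\end{proof}

\begin{Lemma}\label{free}
Let $\mathbb S_tu_0$ be the solution of \eqref{eq} with $v=0$. For $\tau>0$ the map $\mathbb S_\tau:H\to V$ is continuous. As $\tau\to0$, $\mathbb S_\tau y\to y$ in $V$, uniformly on compact subsets of $V$.
\end{Lemma}
\begin{proof}
If $y_j\to y$ in $H$, the solutions converge in $L^2(0,\tau;V)$. So every subsequence has a further subsequence converging in $V$ at some time $t<\tau$, and then at time $\tau$. The second claim follows from the continuity of the solution map $V\to C([0,1];V)$.
\end{proof}

\section{Interaction of Two Modes.}
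Let $\cP=\spn\{\varphi_k\mid k\in\N^2\}$ and $\cP_N=\spn\{\varphi_k\mid k_1,k_2\le N\}$. Let $P_N$ be the orthogonal projection of $L^2(R)$ onto $\cP_N$. Put
$$
G\varphi_k=\lambda_k^{-1}\varphi_k,\qquad \cU=\nabla^\bot G,\qquad \{f,h\}=\nabla^\bot f\cdot\nabla h .
$$
Then $\cU\varphi_k=\lambda_k^{-1/2}W_k$, so $\cU$ is an isometry of $L^2(R)$ onto $V$. Up to sign, $\omega$ is the vorticity of $\cU\omega$, and the vorticity form of the nonlinear term is $B(\cU\omega)=\cU\{G\omega,\omega\}$.

We regard the vector field $X_k:=\nabla^\bot\varphi_k$ also as the operator $\{\varphi_k,\cdot\}$, and we define
$$
L_k:=X_k(1-\lambda_kG).
$$
Polarization gives, for $\omega\in\cP$,
\begin{equation}\label{lin}
B(W_k)=0,\qquad \cB(W_k,\cU\omega)=\lambda_k^{-1/2}\,\cU L_k\omega ,
\end{equation}
and in particular
\begin{equation}\label{pair}
\cB(W_k,W_l)=\frac{\lambda_l-\lambda_k}{\sqrt{\lambda_k\lambda_l}}\;\cU\{\varphi_k,\varphi_l\}.
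\end{equation}
Define $\varphi_j$ by the same formula for all $j\in\Z^2$. The product formulas for sines and cosines yield
\begin{equation}\label{br}
\{\varphi_k,\varphi_l\}=\frac{\pi^2}{2(ab)^{3/2}}\sum_{\epsilon_1,\epsilon_2=\pm1}(\epsilon_2k_1l_2-\epsilon_1k_2l_1)\,\varphi_{(l_1+\epsilon_1k_1,\;l_2+\epsilon_2k_2)} .
\end{equation}
We write $k\wedge l=k_1l_2-k_2l_1$.

\section{Necessity of the Conditions.}
Let $\Lambda$ be the subgroup of $\Z^2$ generated by the vectors $(\pm k_1,\pm k_2)$, $k\in\cK$.

\begin{Lemma}\label{lattice}
Condition {\rm(C1)} holds if and only if $\Lambda=\Z^2$. If {\rm(C1)} and {\rm(C2)} hold, there are $m,n\in\cK$ with $m\wedge n\ne0$ and $\lambda_m\neq\lambda_n$.
\end{Lemma}
\begin{proof}
Clearly $\Lambda=\Z^2$ implies (C1). Under (C1), $\Lambda$ contains $2\Z^2$, because it contains all $(2k_1,0)$ and $(0,2k_2)$. Its image in $(\Z/2\Z)^2$ lies in none of the three subgroups of order two. So $\Lambda=\Z^2$.

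If all elements of $\cK$ were multiples of one primitive vector, (C1) would force this vector to be $(1,1)$, and all sums $k_1+k_2$ would be even. Thus $\cK$ has two nonparallel elements. If their eigenvalues are equal, (C2) provides an element with another eigenvalue, and it is not parallel to both.
\end{proof}

\begin{Theorem}\label{nec}
Suppose that {\rm(C1)} or {\rm(C2)} fails, and let $F=0$, $u_0=0$. Then there is $j\in\N^2$ such that $(u(T;v),W_j)=0$ for all $T>0$ and all $v\in L^2(0,T;E_\cK)$.
\end{Theorem}
\begin{proof}
If (C1) fails, let $J=\Lambda\cap\N^2$. It is a proper subset of $\N^2$, since $\N^2$ generates $\Z^2$. If (C2) fails, let $J=\cK$. By \eqref{pair} and \eqref{br}, the span of the $W_k$, $k\in J$, is invariant under $A$ and $u\mapsto B(u)$. The Galerkin approximations stay in this span, and the solution stays in its closure. Take $j\notin J$.
\end{proof}

\begin{Remark}\label{corners}
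In coordinates centred at a corner of $R$, each $f\in\cP$ is a multiple of $x_1x_2$ up to terms of order four. Hence $\partial_1\partial_2\{f,h\}$ vanishes at the four corners for all $f,h\in\cP$. The four corner values of $\partial_1\partial_2f$ are independent functionals on $\cP$, so $\spn B(\cT)$ has codimension at least four in $\cT$. A set from which every mode is extracted exactly, such as a G-saturating set of \cite{R05}, must therefore have at least four elements.
\end{Remark}

\chapter{Directions Generated by the Forced Modes.}\label{Ch:dir}

\section{Counting Directions.}
Throughout this chapter $\cK$ satisfies (C1) and (C2), and $m,n$ are given by Lemma \ref{lattice}. Let $\cE$ be the smallest subspace of $\cP$ that contains $\varphi_k$ and is invariant under $L_k$, for all $k\in\cK$. This is the space that appears in the linear saturation of \cite{PR}. Let $\Pi$ be the orthogonal projection of $L^2(R)$ onto its closure $\overline\cE$. We shall not need $\cE$ to be dense. The following weaker property is enough.

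\begin{Proposition}\label{almost}
As $N\to\infty$,
$$
d_N:=\sum_{k_1,k_2\le N}|(1-\Pi)\varphi_k|^2=o(N^2).
$$
\end{Proposition}

The proof is completed in Section \ref{S:proof}. It starts from a rough lower bound.

\begin{Lemma}\label{count}
There is $\kappa>0$ such that $\dim(\cE\cap\cP_N)\ge\kappa N^2$ for large $N$. If $\cE^\bot\cap\cP\ne\{0\}$, a bound of the same form holds for $\cE^\bot\cap\cP_N$.
\end{Lemma}
\begin{proof}
Call \emph{leading index} of $f\in\cP\setminus\{0\}$ the lexicographically largest $l$ with $(f,\varphi_l)\neq0$. Suppose $k\wedge l\ne0$. By \eqref{br}, $X_kf$ has leading index $k+l$. So does $L_k^*f=-(1-\lambda_kG)X_kf$, since $\lambda_{k+l}>\lambda_k$. So does $L_kf$, provided $\lambda_l\ne\lambda_k$.

It follows that $L_n^{j-1}L_m^i\varphi_n\in\cE$ has leading index $im+jn$ for all $i,j\ge1$. These indices are distinct, so the functions are independent. They lie in $\cP_{C(i+j)}$, which gives the first claim.

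Let $\zeta\in\cE^\bot\cap\cP$ have leading index $l$. Exchanging $m$ and $n$ if necessary, assume $m\wedge l\ne0$. For all $i\geq1$ but at most one we have $n\wedge(l+im)\ne0$, and then $(L_n^*)^j(L_m^*)^i\zeta\in\cE^\bot$ has leading index $l+im+jn$ for all $j$. We conclude as before.
\end{proof}

\section{Lie Brackets of the Forced Fields.}
Let $\fg$ be the Lie algebra of vector fields generated by $X_k$, $k\in\cK$, with the bracket $[X,Y]=DY\,X-DX\,Y$. Its elements have the form $\nabla^\bot f$, $f\in\cP$. They are analytic, divergence free and complete on the open rectangle $R$. Let $\Gamma$ be the group generated by the flows of the $X_k$, $k\in\cK$. We write $\fsl$ for the traceless real $2\times2$ matrices.

\begin{Lemma}\label{rank}
For all $x,y\in R$ with $x\ne y$:
\begin{enumerate}
\item the map $X\mapsto(X(x),DX(x))$ sends $\fg$ onto $\R^2\times\fsl$;
\item the map $X\mapsto(X(x),X(y))$ sends $\fg$ onto $\R^2\times\R^2$.
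\end{enumerate}
\end{Lemma}
Rank conditions of this kind are familiar from the study of Lagrangian chaos, see for instance \cite{BBP}. We verify them through the Orbit Theorem \cite[Ch.~5]{ASa}: the orbits of a family of analytic vector fields are connected immersed submanifolds, and their tangent spaces are the evaluations of the Lie algebra generated by the family.

\begin{proof}
Put $s=(\pi x_1/a,\pi x_2/b)$. The nodal lines of $\varphi_k$ cut $R$ into rectangular cells. The field $X_k$ vanishes exactly where $\sin(k_1s_1+k_2s_2)=\sin(k_1s_1-k_2s_2)=0$, that is, at the centres and corners of the cells. At a centre, $DX_k$ is \emph{elliptic}, meaning that its eigenvalues are not real. The other trajectories inside a cell are closed curves, symmetric about the centre. Their period tends to infinity near the boundary of the cell.

\emph{Step 1: $\Gamma$ is transitive on $R$.} At a common zero of the $X_k$ we would have $l\cdot s\in\pi\Z$ for all $l\in\Lambda=\Z^2$. This is impossible in $R$, so no orbit is a point.

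Suppose that an orbit $O$ is a curve. At a point of $O$, either $d\varphi_k=0$ or $X_k$ spans the tangent line. Hence every $\varphi_k$, $k\in\cK$, is constant on $O$. If one of these constants is zero, $O$ contains a segment of a nodal line, say of a line $s_1=\mathrm{const}$. All $\varphi_k$ being constant on the segment, $\sin k_1s_1=0$ for all $k\in\cK$, contrary to (C1). So no constant is zero. Take a point of $O$ where no $X_k$ vanishes. The trajectory of $X_k$ through it is a closed curve, open and compact in $O$, hence equal to $O$. A bounded set has at most one centre of symmetry, so all $X_k$ vanish at the same point. We have excluded this. All orbits are therefore open, and there is only one.

\emph{Step 2: proof of 1.} Put $\fg_x=\{X\in\fg\mid X(x)=0\}$ and $\fh_x=\{DX(x)\mid X\in\fg_x\}$, a subalgebra of $\fsl$. By Step 1 it suffices to show that $\fh_x=\fsl$. Let $\Gamma$ act on $R\times SL_2(\R)$ by $\gamma(x,M)=(\gamma x,D\gamma(x)M)$. The vertical part of the tangent space to the orbit at $(x,M)$ is $\fh_xM$. Therefore
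\begin{equation}\label{conj}
\fh_{\gamma x}=D\gamma(x)\,\fh_x\,D\gamma(x)^{-1},
\end{equation}
and all the $\fh_x$ are conjugate. At the centre $x^\circ$ of a cell of $\varphi_m$, the algebra $\fh_{x^\circ}$ contains an elliptic matrix $J$. As $\operatorname{ad}J$ has no real eigenvector in $\fsl/\R J$, this algebra is $\R J$ or $\fsl$.

Suppose it is $\R J$. Choose $x$ on a closed trajectory of $X_m$ at which the period $\tau$ satisfies $d\tau(x)\neq0$, and let $\gamma$ be the flow of $X_m$ at time $\tau(x)$. Then $\gamma x=x$, and $D\gamma(x)=I-X_m(x)\,d\tau(x)$ is unipotent and different from $I$. By \eqref{conj} it normalizes the elliptic line $\fh_x$. But the normalizer of such a line in $SL_2(\R)$ is conjugate to $SO(2)$. This contradiction proves 1.

\emph{Step 3: if 2 fails at $(x,y)$, then $\fg_x=\fg_y$.} There are row vectors $\xi,\eta$, both nonzero by Step 1, with
$$
\xi X(x)=\eta X(y)=:\ell(X)\qquad\text{for all }X\in\fg .
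$$
We have $\ell([X,Y])=\xi\,DY(x)X(x)-\xi\,DX(x)Y(x)$, and likewise at $y$. By 1, for $X\in\fg$ and $\mu\in\R$ the following are equivalent:
\begin{itemize}
\item $X(x)=0$ and $\xi\,DX(x)=\mu\xi$;
\item $\ell([X,Y])=-\mu\,\ell(Y)$ for all $Y\in\fg$;
\item $X(y)=0$ and $\eta\,DX(y)=\mu\eta$.
\end{itemize}
The case $\mu=0$ shows that $\Psi(\xi\,DX(x)):=X(y)$, $X\in\fg_x$, defines a linear map $\Psi$ on row vectors. By 1 there is $Z\in\fg$ satisfying the conditions with $\mu=1$. Then $DZ(x)$ and $DZ(y)$ have eigenvalues $\pm1$. For $X\in\fg_x$ we have $[Z,X]\in\fg_x$ and
$$
\xi\,D[Z,X](x)=\xi\,DX(x)\,(DZ(x)-I),\qquad [Z,X](y)=-DZ(y)X(y).
$$
So $\Psi$ intertwines an operator with spectrum $\{0,-2\}$ and one with spectrum $\{1,-1\}$. Hence $\Psi=0$ and $\fg_x\subseteq\fg_y$. Both spaces have codimension two, so they are equal.

\emph{Step 4: proof of 2.} Suppose 2 fails at $(x,y)$. By Step 3, the orbit $\Sigma$ of $(x,y)$ under the diagonal action of $\Gamma$ has dimension two. By Step 1, both projections $\Sigma\to R$ are surjective local diffeomorphisms. If $(x^\circ,y')\in\Sigma$, the tangent vector $(0,X_m(y'))$ must vanish. Thus the fibre of the first projection over $x^\circ$ is finite, and by transitivity all its fibres have the same cardinality. The same holds for the second projection, so both are coverings.

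Since $R$ is simply connected, $\Sigma$ is the graph of a diffeomorphism $\sigma$ of $R$ which commutes with $\Gamma$ and sends $x$ to $y$. By transitivity, a power of $\sigma$ that has a fixed point is the identity. As $\sigma$ permutes the finitely many zeros of $X_m$, it generates a nontrivial finite group acting freely on $R$. The quotient would be a surface with contractible universal cover and torsion in its fundamental group, which is impossible \cite[Prop.~2.45]{Ha}.
\end{proof}

For $X\in\fg$ consider the field $\widehat X=X(x)\cdot\partial_x+X(y)\cdot\partial_y$ on $R\times R$.

\begin{Corollary}\label{module}
Near every point of $R\times R$, each of the fields
\begin{equation}\label{four}
\partial_{x_1}+\partial_{y_1},\quad\partial_{x_2}+\partial_{y_2},\quad(y_1-x_1)\partial_{y_2},\quad(y_2-x_2)\partial_{y_1}
\end{equation}
is a finite combination of fields $\widehat X$, $X\in\fg$, with smooth coefficients.
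\end{Corollary}
\begin{proof}
Off the diagonal this follows from part 2 of Lemma \ref{rank}. Near a point of the diagonal, let $\mathcal M$ be the module of germs of such combinations, and use the coordinates $x$ and $z=y-x$. The fields \eqref{four} become $\partial_{x_1},\partial_{x_2},z_1\partial_{z_2},z_2\partial_{z_1}$. By Taylor's formula,
$$
\widehat X=X(x)\cdot\partial_x+(DX(x)z)\cdot\partial_z
$$
modulo the module $\mathcal Q$ generated by the six fields $z_iz_j\partial_{z_l}$. By part 1, for every $e\in\R^2$ and $M\in\fsl$ some element of $\mathcal M$ equals $e\cdot\partial_x+(Mz)\cdot\partial_z$ modulo $\mathcal Q$. It remains to see that $\mathcal Q\subseteq\mathcal M$.

The products of $z_1,z_2$ with $z_1\partial_{z_2}$, $z_2\partial_{z_1}$ and $z_1\partial_{z_1}-z_2\partial_{z_2}$ span the six generators of $\mathcal Q$. So $\mathcal M$ contains six fields obtained from these generators by a smooth matrix of the form $I+O(|z|)$. This matrix is invertible near the diagonal.
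\end{proof}

\section{Commutators.}
In this section and the next one, functions are allowed to be complex valued. Commutators with $\Pi$ are understood as maps from $C_c^\infty(R)$ to distributions on $R$.

\begin{Lemma}\label{comm}
For every $X\in\fg$, the commutator $[X,\Pi]$ extends to a compact operator on $L^2(R)$.
\end{Lemma}
\begin{proof}
We may assume that $X$ is an iterated bracket of the $X_k$. Let $L$ be the same bracket of the $L_k$, so that $L\cE\subseteq\cE$. Extend functions oddly in each variable to the torus $\R^2/(2a\Z\times2b\Z)$. There $L_k-X_k=-\lambda_kX_kG$ is a scalar pseudodifferential operator of order $-1$. Its commutator with a smooth vector field, or with another such operator, has order at most $-1$. Therefore $L=X+S$ with $S$ compact on $L^2(R)$.

Composition with the flow of $X$ is a unitary group $e^{tX}$. Hence $L$ generates a strongly continuous group, and Duhamel's formula shows that $t^{-1}(e^{tL}-e^{tX})\to S$ strongly as $t\to0$.

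There are $C,d\geq1$ with $L\cP_N\subseteq\cP_{N+d}$ and $|Lf|\le CN|f|$ for $f\in\cP_N$. So, for $|t|<1/(Cd)$ and every $f\in\cP$, the series $\sum t^jL^jf/j!$ converges, and its sum is $e^{tL}f$. For these $t$ we get $e^{tL}\overline\cE\subseteq\overline\cE$, that is, $(1-\Pi)e^{tL}\Pi=0$. Consequently
$$
t^{-1}(1-\Pi)e^{tX}\Pi\to-(1-\Pi)S\Pi,\qquad t^{-1}\Pi e^{tX}(1-\Pi)\to\Pi S^*(1-\Pi)
$$
weakly; the second limit is the adjoint of the first one with $t$ replaced by $-t$. The difference of the left hand sides is $t^{-1}[e^{tX},\Pi]$. Testing on smooth functions, we find $[X,\Pi]=-(1-\Pi)S\Pi-\Pi S^*(1-\Pi)$.
\end{proof}

\begin{Corollary}\label{local}
Let $Y$ be one of the operators
$$
[\partial_1,\Pi],\quad[\partial_2,\Pi],\quad[x_1,\Pi]\partial_2,\quad[x_2,\Pi]\partial_1 .
$$
Then $\chi Y\chi$ extends to a compact operator on $L^2(R)$ for every $\chi\in C_c^\infty(R)$.
\end{Corollary}
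\begin{proof}
Let $K(x,y)$ be the Schwartz kernel of $\Pi$. Since $X\in\fg$ is divergence free, $[X,\Pi]$ has kernel $\widehat XK$. The kernels of the four operators $Y$ are obtained by applying the fields \eqref{four} to $K$. By Corollary \ref{module} and a partition of unity, the kernel of $\chi Y\chi$ is a finite sum of terms $\beta\,\widehat XK$ with $\beta\in C_c^\infty(R\times R)$. Expand $\beta$ in its rapidly convergent Fourier series. Multiplying a kernel by $e^{i\xi\cdot x}e^{i\eta\cdot y}$ composes the operator with two unitary operators. So each term is the kernel of a norm convergent series of compact operators.
\end{proof}

\section{Proof of Proposition \ref{almost}.}\label{S:proof}
We show that at high frequency $\Pi$ acts nearly as a scalar. Recovering a symbol from commutators is an idea that goes back to Beals \cite{Be}.

For $\xi\in\R^2$ put $\Pi_\xi=e^{-i\xi\cdot x}\Pi e^{i\xi\cdot x}$. If $f\in C_c^\infty(R)$, then $e^{i\xi\cdot x}f$ tends weakly to zero as $\xi\to\infty$. So Corollary \ref{local} gives, in $L^2_{loc}(R)$,
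\begin{equation}\label{der}
[\partial_j,\Pi_\xi]f\to0\quad(j=1,2),\qquad [x_1,\Pi_\xi](\partial_2f+i\xi_2f)\to0 .
\end{equation}
The operators $[x_1,\Pi_\xi]$ are uniformly bounded. Dividing by $\xi_2$, we first get $[x_1,\Pi_\xi]f\to0$ as $|\xi_2|\to\infty$. We apply this to $\partial_2f$ and return to \eqref{der}. With the same argument for the other variable, we obtain in $L^2_{loc}(R)$
\begin{equation}\label{slow}
\xi_2[x_1,\Pi_\xi]f\to0\ \text{ as }|\xi_2|\to\infty,\qquad \xi_1[x_2,\Pi_\xi]f\to0\ \text{ as }|\xi_1|\to\infty ,
\end{equation}
each limit being uniform in the other component of $\xi$.

Fix $f_0\in C_c^\infty(R)$ with $|f_0|=1$. Put $\rho(\xi)=(\Pi_\xi f_0,f_0)\in[0,1]$ and $\rho_N=\rho(N,N)$. For $\delta\in(0,1)$ let
$$
\Xi_N=\{\xi\mid\delta N\le|\xi_j|\le N/\delta,\ j=1,2\}.
$$
Join $\xi\in\Xi_N$ to $(N,\xi_2)$ by a horizontal segment, and then to $(N,N)$ by a vertical one. Since $\partial_{\xi_j}\Pi_\xi=-i[x_j,\Pi_\xi]$, the derivative of $\rho$ along this path is $o(1/N)$ by \eqref{slow}. Therefore $\rho(\xi)-\rho_N\to0$ uniformly on $\Xi_N$.

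We claim that for $\chi\in C_c^\infty(R)$ with $0\le\chi\le1$,
\begin{equation}\label{scalar}
\sup_{\xi\in\Xi_N}\bigl|\chi(\Pi-\rho_N)(\chi e^{i\xi\cdot x})\bigr|\to0 .
\end{equation}
Take any sequence $N\to\infty$, $\xi\in\Xi_N$. Along a subsequence, $\Pi_\xi$ has a limit in the weak operator topology. By \eqref{slow} the limit commutes with $x_1$ and $x_2$, so it is the multiplication by a bounded function. By \eqref{der} this function is constant, and testing on $f_0$ shows that it equals $\lim\rho_N$. Again by \eqref{der}, $\Pi_\xi\chi$ is bounded in $H^1_{loc}(R)$, so it converges strongly in $L^2_{loc}(R)$. This proves \eqref{scalar}.

Each $\varphi_k$ is a combination of four exponentials with bounded coefficients. For small $\delta$, their frequencies lie in $\Xi_N$ for all but $O(\delta N^2)$ of the indices with $k_1,k_2\le N$. As $\delta$ is arbitrary, the Hilbert-Schmidt norm $\|\chi(\Pi-\rho_N)\chi P_N\|_{HS}$ is $o(N)$. Moreover
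$$
\|P_N(1-\chi)\|_{HS}=\|(1-\chi)P_N\|_{HS}\le CN\|1-\chi\|_{L^2(R)},
$$
and the last norm can be made as small as we wish. Hence
$$
\|P_N(\Pi-\rho_N)P_N\|_{HS}=o(N).
$$
On $\cE\cap\cP_N$ this operator equals $1-\rho_N$. By Lemma \ref{count}, $\kappa N^2(1-\rho_N)^2=o(N^2)$, so $\rho_N\to1$. Finally,
$$
d_N=\operatorname{tr}P_N(1-\Pi)P_N\le N\|P_N(1-\Pi)P_N\|_{HS}=o(N^2),
$$
and Proposition \ref{almost} is proved.\qed

\begin{Corollary}\label{onto}
$P_\cO\,\cU\cE=E_\cO$ for every finite $\cO\subset\N^2$.
\end{Corollary}
\begin{proof}
Otherwise a nonzero combination of the $\varphi_k$, $k\in\cO$, is orthogonal to $\cE$. Since $d_N\ge\dim(\cE^\bot\cap\cP_N)$, Lemma \ref{count} contradicts Proposition \ref{almost}.
\end{proof}

\section{From High Modes to Low Modes.}
For a subspace $E\subseteq\cT$, let $\cC(E)$ be the closure in $V'$ of the set of finite sums $\sum B(\zeta_i)$, $\zeta_i\in E$. It is a convex cone. We now obtain each mode as the mean stress of rapidly oscillating fields, a mechanism well known from convex integration \cite{DS}.

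\begin{Proposition}\label{cone}
For every $j\in\N^2$, both $W_j$ and $-W_j$ belong to $\cC(\cU\cE)$.
\end{Proposition}
\begin{proof}
Constants may depend on $j$. For $N\ge j_1+j_2$ let $I_N$ be the set of the $N^2$ indices $k$ with $N<k_1\le2N$ and $3j_2N<k_2\le(3j_2+1)N$. For these $k$, both $j\wedge k$ and $\lambda_{k+j}-\lambda_k$ lie between two positive multiples of $N$. Apply \eqref{pair} and \eqref{br} with $l=k+j$. The term $\epsilon_1=\epsilon_2=-1$ is a multiple of $W_j$, with coefficient between two positive constants. Each of the other three terms is $O(N)\,\cU\varphi_q$ with $\lambda_q\ge N^2/C$, and $\|\cU\varphi_q\|_{V'}=\lambda_q^{-1}$. Since $B$ vanishes on each mode,
\begin{equation}\label{avg}
\frac1{N^2}\sum_{k\in I_N}B(W_k\pm W_{k+j})=\pm\beta_NW_j+O(1/N)\quad\text{in }V',\qquad C^{-1}\le\beta_N\le C .
\end{equation}
We shall replace the modes on the left by elements of $\cU\overline\cE$.

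\emph{The correction.} Put $M=(3j_2+2)N$, and let $\mathcal H$ be the orthogonal complement of $\cP_N$ in $\cP_M$. It contains $\varphi_k$ and $\varphi_{k+j}$ for $k\in I_N$. On $\cP_M$, the operator $\Theta=P_M\Pi P_M$ satisfies $0\le\Theta\le1$ and $\operatorname{tr}(1-\Theta)=d_M$. The sum $\mathcal G$ of its eigenspaces with eigenvalues at least $1/2$ has codimension at most $2d_M$. For $f\in\mathcal G$ define $Jf=\Pi\Theta^{-1}f\in\overline\cE$, the inverse being taken in $\mathcal G$. Then $P_MJf=f$ and
$$
|Jf-f|^2=((\Theta^{-1}-1)f,f)\le2((1-\Theta)f,f)\le|f|^2 .
$$
Let $Q$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H\cap\mathcal G$, and put
$$
Yf=JQf-f=(J-1)Qf-(1-Q)f,\qquad f\in\mathcal H .
$$
The first term on the right is orthogonal to $\cP_M$ and the second lies in $\mathcal H$. So $Y$ has norm at most one, its range is orthogonal to $\cP_N$, and $\|Y\|_{HS}^2\le4d_M$. By Proposition \ref{almost}, $\varepsilon_N:=\|Y\|_{HS}/N\to0$.

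\emph{The estimate in $L^4$.} Let $k$ run over the indices with $\varphi_k\in\mathcal H$. For $i\ge0$ put $\Delta_i=P_{2^{i+1}N}-P_{2^iN}$ and
$$
\sigma_i(x)=\Bigl(\sum_k|(\cU\Delta_iY\varphi_k)(x)|_{\R^2}^2\Bigr)^{1/2}.
$$
The range of $\Delta_i$ is spanned by $3(2^iN)^2$ functions $\varphi_q$, and $\|\cU\varphi_q\|_{L^\infty}\le C(2^iN)^{-1}$ for each of them. So the map $f\mapsto(\cU\Delta_if)(x)$ has Hilbert-Schmidt norm at most $C$, whence $\sigma_i\le C$ on $R$. Also $\|\sigma_i\|_{L^2}\le C(2^iN)^{-1}\|Y\|_{HS}=C2^{-i}\varepsilon_N$. Interpolating and summing, we get
$$
\mathsf N(\cU Y\varphi_k)\le\sum_{i\ge0}\|\sigma_i\|_{L^4}\le C\varepsilon_N^{1/2}.
$$

\emph{Conclusion.} Put $\widetilde W_k=\lambda_k^{1/2}\,\cU JQ\varphi_k=W_k+\lambda_k^{1/2}\,\cU Y\varphi_k\in\cU\overline\cE$. Then $\mathsf N(\widetilde W_k-W_k)=o(N)$, while $\mathsf N(W_k)\le CN$. By \eqref{sq} and \eqref{avg},
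$$
\frac1{\beta_NN^2}\sum_{k\in I_N}B(\widetilde W_k\pm\widetilde W_{k+j})\to\pm W_j\quad\text{in }V'.
$$
The left hand side lies in $\cC(\cU\cE)$, because $\omega\mapsto B(\cU\omega)$ is continuous from $L^2(R)$ to $V'$.
\end{proof}

\chapter{Controllability.}\label{Ch:con}

\section{Imitation.}
We use the extension scheme of Agrachev and Sarychev, with continuous dependence on a parameter as in \cite{AS05,R05,Sh}. We include the proof, since we need a version that allows closures in $V'$.

Fix $\nu$, $T$, $F$, $u_0\in H$ and a closed ball $\mathbb B\subset\R^d$. A \emph{family} in a subspace $E\subseteq\cT$ is a continuous map $p\mapsto v_p$ from $\mathbb B$ to $L^2(0,T;E_0)$, where $E_0\subseteq E$ has finite dimension. It is \emph{smooth} if all $v_p$ are supported in one compact subset of $(0,T)$ and all their time derivatives are continuous in $(p,t)$. Cutting off and mollifying in time approximates any family, uniformly in $p$, by a smooth one. By Lemma \ref{stab} the solutions are then approximated uniformly too.

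\begin{Definition}
We say that $E$ \textbf{imitates} $E'$ if, for every family $v'_p$ in $E'$ and every $\delta>0$, there is a smooth family $v_p$ in $E$ with $\sup_p|u(T;v_p)-u(T;v'_p)|<\delta$.
\end{Definition}
This relation is transitive.

\begin{Lemma}\label{imit}
Let $E\subseteq E'\subseteq\cT$. If $E'$ is spanned by $E$ and by vectors $z$ such that $z$ and $-z$ lie in $\cC(E)$, then $E$ imitates $E'$.
\end{Lemma}
\begin{proof}
It suffices to treat a smooth family $v'_p=e_p+\sum_i\beta_i(p,t)z_i$, where $e_p$ is a smooth family in $E$ and $\pm z_i\in\cC(E)$. Take $M>\sup|\beta_i|$, and $\chi\in C_c^\infty(0,T)$ equal to one on the supports of all $\beta_i(p,\cdot)$. Then
$$
\beta_iz_i=\chi^2(M+\beta_i)\,z_i+\chi^2M\,(-z_i).
$$
Approximate $z_i$ and $-z_i$ in $V'$ by finite sums of terms $-B(\zeta)$, $\zeta\in E$. By Lemma \ref{stab} we may replace $v'_p$ by
$$
\bar v_p=e_p-\sum_{j=1}^r\alpha_j(p,t)^2B(\zeta_j),
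$$
where each $\alpha_j\zeta_j$ is a smooth family in $E$. Let $\bar u=u(\cdot\,;\bar v_p)$. For large $w$ put
$$
\zeta^w=\sqrt2\sum_{j=1}^r\alpha_j(p,t)\sin(jwt)\,\zeta_j,\qquad v_p=e_p+\partial_t\zeta^w .
$$
This is a smooth family in $E$. The function $\bar u+\zeta^w$ solves \eqref{eq} with control $v_p+r^w$, where
$$
r^w=\nu A\zeta^w+\cB(\bar u,\zeta^w)+B(\zeta^w)-\sum_j\alpha_j^2B(\zeta_j).
$$
The nonoscillating terms cancel. So $r^w$ is a finite sum of terms $\sin(lwt)f_p(t)$ and $\cos(lwt)f_p(t)$, with $l\ge1$ and with $f_p$ in a compact subset of $L^2(0,T;V')$ independent of $w$.

Let $\eta^w$ solve $\eta'+\nu A\eta=r^w$, $\eta(0)=0$. Then $\eta^w\to0$ in $\mathcal X$, uniformly in $p$. Indeed, if $f_p$ is replaced by a smooth function of time multiplied by a mode, an integration by parts gives the bound $O(1/w)$. Such functions span a dense subspace, and the solution operator is bounded from $L^2(0,T;V')$ to $\mathcal X$.

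The function $\tilde u=\bar u+\zeta^w-\eta^w$ is bounded in $\mathcal X$ and solves \eqref{eq} with control $v_p+B(\tilde u)-B(\tilde u+\eta^w)$. By \eqref{sq} and the embedding of $\mathcal X$ in $L^4$, the difference $B(\tilde u)-B(\tilde u+\eta^w)$ tends to zero in $L^2(0,T;V')$. Since $\zeta^w(T)=0$, Lemma \ref{stab} gives $u(T;v_p)\to\bar u(T)$ in $H$, uniformly in $p$.
\end{proof}

\begin{Corollary}\label{all}
Under {\rm(C1)} and {\rm(C2)}, $E_\cK$ imitates $\cT$.
\end{Corollary}
\begin{proof}
Put $E^0=E_\cK$ and $E^{i+1}=E^i+\sum_{k\in\cK}\cB(W_k,E^i)$. As in \cite{PR}, for $k\in\cK$ and $\zeta\in E^i$ we use
$$
B(\tau^{-1}W_k\pm\tau\zeta)=\pm\cB(W_k,\zeta)+\tau^2B(\zeta),\qquad\tau\to0 .
$$
By Lemma \ref{imit}, $E^i$ imitates $E^{i+1}$. By \eqref{lin} the union of the $E^i$ is $\cU\cE$, and every family in $\cU\cE$ is a family in some $E^i$. So $E_\cK$ imitates $\cU\cE$. By Proposition \ref{cone} and Lemma \ref{imit}, $\cU\cE$ imitates $\cT$.
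\end{proof}

\section{$H^1$-Approximate Controllability with Exact Observed Component.}

\begin{Theorem}\label{main}
Let the finite set $\cK\subset\N^2$ satisfy {\rm(C1)} and {\rm(C2)}. Let $\nu,T,\varepsilon>0$, $F\in H$, $u_0\in H$, $u_1\in V$, and let $\ell:V\to\R^d$ be linear and continuous. Then there is $v\in C_c^\infty((0,T);E_\cK)$ such that the solution of \eqref{eq} satisfies
$$
\|u(T)-u_1\|<\varepsilon\qquad\text{and}\qquad\ell(u(T))=\ell(u_1).
$$
\end{Theorem}
\begin{proof}
We first show that for every continuous map $\mathbb B\ni p\mapsto y_p\in V$ and every $\delta>0$ there is a smooth family in $E_\cK$ with
\begin{equation}\label{unif}
\sup_{p\in\mathbb B}\|u(T;v_p)-y_p\|<\delta .
\end{equation}
The path $(1-t/T)\,\mathbb S_tu_0+(t/T)\,y_p$ solves \eqref{eq} with a control in $L^2(0,T;V')$ that depends continuously on $p$. The projections of this control on the modes $k_1,k_2\le N$ converge to it uniformly in $p$. So Lemma \ref{stab} and Corollary \ref{all} give \eqref{unif} with the norm of $H$, for every $T>0$.

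By Lemma \ref{free}, choose $\tau\in(0,T)$ with $\sup_p\|\mathbb S_\tau y_p-y_p\|<\delta/2$. By the same lemma and compactness, there is $\delta'>0$ such that $|y-y_p|<\delta'$ implies $\|\mathbb S_\tau y-\mathbb S_\tau y_p\|<\delta/2$. Reach $y_p$ within $\delta'$ in $H$ at time $T-\tau$, and use no control afterwards. This proves \eqref{unif}.

We may assume that $\ell$ is onto. Let $\ell^-$ be a linear right inverse and $y_p=u_1+\ell^-p$. Take $\mathbb B$ centred at zero, with radius $r$ so small that $\|y_p-u_1\|<\varepsilon/2$. Apply \eqref{unif} with $\delta<\varepsilon/2$ so small that the continuous map $p\mapsto\ell(y_p-u(T;v_p))$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $p$. As $\ell(y_p)=\ell(u_1)+p$, the control $v_p$ has both required properties.
\end{proof}

\begin{Remark}
With $y_p=p$ in a large ball of $E_\cO$, estimate \eqref{unif} and Brouwer's theorem also give the solid controllability in observed component defined in \cite{R05}.
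\end{Remark}

Theorems \ref{nec} and \ref{main} together give the criterion.

\begin{Corollary}
Let $F=0$, $\nu,T>0$, and let $\cK$ be finite and nonempty. Approximate controllability in $H$ at time $T$, controllability in every observed component at time $T$, and the pair of conditions {\rm(C1)}, {\rm(C2)} are equivalent. On every rectangle the least cardinality of such a set $\cK$ is two, attained by $\{(1,1),n\}$ whenever $n_1+n_2$ is odd.
\end{Corollary}

\chapter{Controllability in Observed Component by One Input.}\label{Ch:one}

\section{The Statement.}
In this chapter $m=(1,1)$, and $n\in\N^2$ is fixed with $n_1+n_2$ odd. The two modes are driven by the same function of time:
$$
v=h(t)\,g,\qquad g=W_m+cW_n .
$$

\begin{Theorem}\label{one}
There is $c_0=c_0(a,b,n)>0$ such that the following holds for $0<|c|\le c_0$. Let $\cO\subset\N^2$ be a finite set that does not contain both $m$ and $n$. Then for all $\nu,T>0$, $F\in H$, $u_0\in H$ and $y\in E_\cO$ there is a piecewise constant $h:[0,T]\to\R$ such that $P_\cO\,u(T;hg)=y$.
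\end{Theorem}

Since $n$ may be chosen outside $\cO$, every finite observed component is controlled by one input with a suitable two-mode profile.

Lemma \ref{imit} is of no help here, because $\cC(\R g)$ is a half-line. We use instead large solutions on short time intervals, which follow the Euler equation, as in Coron's return method \cite{Co}. For a linear test along an Euler trajectory with degenerate forcing, see also \cite{Ne}.

Let $V^\infty=\bigcap_sD(A^s)$. Its elements extend by reflection to smooth fields on the torus. So the Euler equation $u'+B(u)=0$ defines a global flow $\Phi_t$ on $V^\infty$, which conserves $|u|$ and $\|u\|$ and depends continuously on the data; see \cite{MB}. A \emph{program} is a finite composition of maps $\Phi_t$, $t\ge0$, and of \emph{jumps} $u\mapsto u+sg$, $s\in\R$.

\section{First Step. Reaching the Lowest Mode.}

\begin{Lemma}\label{theta}
There is $\theta\in W^{1,4}(R)$ with $X_m\theta=\varphi_n$.
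\end{Lemma}
\begin{proof}
By symmetry we may assume $n_1$ odd and $n_2$ even. In the variables $s=(\pi x_1/a,\pi x_2/b)$, the field $X_m$ is a multiple of $Z=-\sin s_1\cos s_2\,\partial_{s_1}+\cos s_1\sin s_2\,\partial_{s_2}$, which annihilates $\phi=\sin s_1\sin s_2$. The function $\varphi_n$ is a combination of the functions
$$
\sin^{2i+1}s_1\,\sin^{2j+1}s_2\,\cos s_2=-Z\bigl(\phi^{2j+1}I(s_1)\bigr),\qquad I(s_1)=\int_{\pi/2}^{s_1}\sin^{2(i-j)-1}t\,dt,
$$
with $i,j\ge0$. We have $\phi^{2j}|I|\le C(1+|\log\sin s_1|)$ and $\phi^{2j+1}|I'|\le1$. So $\phi^{2j+1}I\in W^{1,4}$.
\end{proof}

The next proof combines the energy-enstrophy stability of the lowest mode, due to Arnold \cite{AK}, with a descent in the spirit of Jurdjevic and Quinn \cite{JQ}.

\begin{Lemma}\label{ascent}
There is $c_0>0$ such that, for $|c|\le c_0$, the states obtained from $0$ by programs come arbitrarily close to $W_m$ in $V$.
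\end{Lemma}
\begin{proof}
Let $\mathcal A$ be the set of these states. Since $\Phi_t(\mu u)=\mu\Phi_{\mu t}u$, it is invariant under multiplication by $\mu>0$. Put
$$
q(u)=\|u\|^2-\lambda_m|u|^2=\sum_k(\lambda_k-\lambda_m)u_k^2 .
$$
The eigenvalue $\lambda_m$ is the lowest one and is simple, so $\|u-u_mW_m\|^2\le Cq(u)$. Choose $q_0>0$ so small that $u_m\ge3/4$ on
$$
\mathcal N=\{u\in V^\infty\mid |u|=1,\ u_m\geq0,\ q(u)\le q_0\}.
$$
This set is invariant under the Euler flow.

Consider an Euler trajectory in $\mathcal N$ on which $q(u)=q>0$. Write $u=\cU\omega=u_mW_m+\cU\tilde\omega$, so that $|\tilde\omega|^2\le Cq$. By \eqref{lin},
$$
\partial_t\omega=-\lambda_m^{-1/2}u_mL_m\tilde\omega-(\cU\tilde\omega)\cdot\nabla\tilde\omega .
$$
Multiply by the function $\theta$ of Lemma \ref{theta} and integrate by parts:
$$
\frac d{dt}(\omega,\theta)=\frac{\lambda_n-\lambda_m}{\sqrt{\lambda_m\lambda_n}}\,u_mu_n+(\tilde\omega,\cU\tilde\omega\cdot\nabla\theta).
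$$
The last term is bounded by $|\tilde\omega|\,\|\cU\tilde\omega\|_{L^4}\|\nabla\theta\|_{L^4}\le Cq$. Hence there is $C_1=C_1(a,b,n)$ such that $|u_n(t)|\le C_1q$ at some time $t\ge0$. Otherwise $u_n$ would keep its sign, and the bounded function $(\omega,\theta)$ would have a derivative of constant sign bounded away from zero.

At such a time make the jump $u\mapsto u^+=u+qg$. If $|c|\le c_0\le1/4$, then
\begin{align*}
|u^+|^2&\ge1+2q(u_m+cu_n)\ge1+q,\\
q(u^+)&=q+(\lambda_n-\lambda_m)(2cqu_n+c^2q^2)\le q+q^2/2,
\end{align*}
provided $(\lambda_n-\lambda_m)(2C_1c_0+c_0^2)\le1/2$. So from a point of $\mathcal A\cap\mathcal N$ we obtain another one, $u^+/|u^+|$, at which $q$ is replaced by a number not larger than $q(1+q/2)/(1+q)$. For small $c_0$ we may start from $g/|g|\in\mathcal A\cap\mathcal N$. Under iteration $q$ reaches or tends to zero, and the states tend to $W_m$.
\end{proof}

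\section{Second Step. Switching between Two Steady Flows.}
The fields $e_1=W_m$ and $e_2=-cW_n$ are steady Euler flows, and $e_1-e_2=g$. A jump therefore leads from either one to the other. By the assumption on $\cO$, one of them, call it $e_*$, satisfies $P_\cO e_*=0$.

\begin{Lemma}\label{switch}
Let $c\neq0$ and let $\cO$ be as in Theorem \ref{one}. There is a program with fixed durations, whose jumps depend affinely on $p\in E_\cO$, that sends $W_m$ to a state $\Psi(p)$ with $P_\cO\Psi(p)=p+O(|p|^2)$ as $p\to0$.
\end{Lemma}
\begin{proof}
Let $M_i=\cB(e_i,\cdot)$, and let $\mathcal W\subseteq\cT$ be the smallest space that contains $g$ and is invariant under $M_1$ and $M_2$. Since $M_ie_i=0$ and $e_*-e_i\in\R g$, the space $\mathcal W+\R e_*$ is invariant too. It contains $W_m$ and $W_n$, hence the space $\cU\cE$ built from $\cK=\{m,n\}$. By Corollary \ref{onto}, $P_\cO\mathcal W_0=E_\cO$ for some finite dimensional $\mathcal W_0\subseteq\mathcal W$.

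By \eqref{lin}, each $M_i$ is a bounded perturbation of a skew-adjoint operator in $V$. So $e^{-tM_i}$ has norm at most $e^{Ct}$ in $V$ for $t\geq0$. A \emph{schedule} is a finite sequence $\gamma=((i_1,t_1),\dots,(i_r,t_r))$ with $i_l\in\{1,2\}$ and $t_l\ge0$. Put $|\gamma|=\sum t_l$ and
$$
U_l=e^{-t_lM_{i_l}},\qquad U_\gamma=U_r\cdots U_1,\qquad \mathcal V_\gamma=\spn\{U_r\cdots U_l\,g\mid 1\le l\le r\}.
$$
For $f\in\cT$ and $|\gamma|\le1$, the identity $U_\gamma-1=\sum_lU_r\cdots U_{l+1}(U_l-1)$ gives $\|U_\gamma f-f\|\le C_f|\gamma|$. Hence there is $\tau>0$ such that $P_\cO U_\gamma\mathcal W_0=E_\cO$ whenever $|\gamma|<\tau$.

Among the schedules with $|\gamma|<\tau$, choose one for which $\dim P_\cO\mathcal V_\gamma$ is maximal. Placing before it a schedule $\gamma'$ with $|\gamma'|<\tau-|\gamma|$ cannot enlarge this space. So $P_\cO U_\gamma U_{\gamma'}g\in P_\cO\mathcal V_\gamma$. Differentiating at zero in each duration of $\gamma'$ in turn, we get $P_\cO U_\gamma\mathcal W\subseteq P_\cO\mathcal V_\gamma$. Therefore $P_\cO\mathcal V_\gamma=E_\cO$.

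Consider the program that starts at $e_1$, jumps to $e_{i_1}$, flows for time $t_1$, jumps to $e_{i_2}$, and so on, ending with a jump to $e_*$. Some of the jumps may be zero. Add $s_lg$ to the $l$-th jump, for $l\le r$. The usual Sobolev energy estimates for the Euler equation show that
$$
\Phi_t(e_i+z)=e_i+e^{-tM_i}z+O(\|z\|_{H^{j+1}}^2)\quad\text{in }H^j,\qquad j\ge3,
$$
for small $z\in V^\infty$. So the final state is $e_*+\sum_ls_lU_r\cdots U_l\,g+O(|s|^2)$. Since $P_\cO e_*=0$ and $P_\cO\mathcal V_\gamma=E_\cO$, a suitable linear function $s=s(p)$ gives the result.
\end{proof}

\section{Proof of Theorem \ref{one}.}
Take $c_0$ from Lemma \ref{ascent}. For $\mu\ge1$ consider
\begin{equation}\label{resc}
\tilde u'+\mu^{-1}\nu A\tilde u+B(\tilde u)=\mu^{-2}F+\tilde h(t)g .
\end{equation}
Given a program and a smooth starting point, replace each jump $sg$ by a uniform motion of duration $\delta\le1$. This produces a continuous path $\bar u$ in $V^\infty$ with the same end point. Let $\tilde h=s/\delta$ on the new intervals and $\tilde h=0$ elsewhere. Then $\bar u'+B(\bar u)=\tilde hg+\varrho$, where $\varrho=B(\bar u)$ on the new intervals and $\varrho=0$ elsewhere. If $\tilde u$ solves \eqref{resc}, the difference $z=\tilde u-\bar u$ satisfies
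$$
\tfrac12\tfrac d{dt}|z|^2\le\|\nabla\bar u\|_{L^\infty}|z|^2+\bigl(|\varrho|+\mu^{-1}\nu|A\bar u|+\mu^{-2}|F|\bigr)|z| .
$$
Hence
\begin{equation}\label{follow}
|z|_{\rm end}\le C\bigl(|z|_{\rm start}+\delta+\mu^{-1}\bigr),
\end{equation}
with $C$ independent of $\delta$ and $\mu$.

We make the choices in the following order. By Lemma \ref{switch}, take $r>0$ with $|P_\cO\Psi(p)-p|\le r/4$ for $|p|\le r$. For these programs, started at $W_m$, estimate \eqref{follow} holds with one constant $C_2$. By Lemma \ref{ascent}, take a program leading from $0$ to within $r/(8C_2)$ of $W_m$ in $H$. Let $\tilde h_p$ be the control that executes this program and then the one of Lemma \ref{switch}. Its duration $T_0$ does not depend on $p$ or $\mu$.

For $\mu>T_0/T$ put $T_1=T-T_0/\mu$, and define $h_p=0$ on $[0,T_1)$ and $h_p(T_1+t)=\mu^2\tilde h_p(\mu t)$. Then $\tilde u(t)=\mu^{-1}u(T_1+t/\mu;h_pg)$ solves \eqref{resc}, and $|\tilde u(0)|\le\mu^{-1}\max_{t\le T}|\mathbb S_tu_0|$. Apply \eqref{follow} to the two programs in succession. For a fixed small $\delta$ and all large $\mu$ we get $|\tilde u(T_0)-\Psi(p)|\le r/4$, and so
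$$
\bigl|\mu^{-1}P_\cO\,u(T;h_pg)-p\bigr|\le r/2,\qquad|p|\le r .
$$
Take also $\mu\ge2|y|/r$. Then the continuous map $p\mapsto p+\mu^{-1}\bigl(y-P_\cO\,u(T;h_pg)\bigr)$ sends the ball $|p|\le r$ into itself. At a fixed point, $P_\cO\,u(T;h_pg)=y$.\qed

\end{document}
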